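# Beyond the Square-Root Rate: Separable Approximation under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable model is readable only if it has few terms. Liu and Hiabu (2026) proved that $r$ nonnegative products approximate a $p$-variate function with integrable mixed derivative at the rate $r^{-1/2}$. With the same dictionary, and under every covariate distribution, we obtain the rate $r^{-\alpha}$ for all $\alpha<1+\vartheta_p/(p-1)$. Here $\vartheta_2=1/2$, $\vartheta_p>0.55$ for $p\ge3$, and $\vartheta_p\to1$. Classical thresholding gives $\vartheta_p=1/2$ for Lebesgue measure, and no method can exceed $\vartheta_p=1$. The optimal exponent is therefore $1+(1+o(1))/p$ as $p\to\infty$. The proof reduces approximation under an arbitrary distribution to the rank of sparse tensors, which we bound with an asymptotically optimal exponent.

## 1 Introduction

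A separable model has the form $\sum_{\ell=1}^r\lambda_\ell\prod_{j=1}^p h_{\ell j}(x_j)$. Its number of terms governs both its accuracy and the number of curves a user must inspect. In their analysis of Tensor Separation Learning (TSL), Liu and Hiabu (2026) study the orthogonal greedy algorithm (OGA) over products of nonnegative step functions. They prove

$$\|f-f_r\|_{L^2(P)}\le 2\|D_{(1,\dots,1)}f\|_{L^1}\,r^{-1/2}\tag{1}$$

when $P$ is absolutely continuous and $f\in\mathcal W^{(1,1)}_{\rm mix}([0,1]^p)$ is anchored, that is, vanishes whenever a coordinate is zero.

Their argument uses only that $f$ is a mixture of orthant indicators. It leaves open how much can be gained from the freedom to choose every factor. This paper makes three contributions.

- **A faster, distribution-free rate.** We more than double the exponent in (1), and we need neither anchoring nor absolute continuity. Our approximants alternate greedy atoms with constructed ones and also satisfy (1) for every $r$ (Theorem 6.1).
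- **Improvement over thresholding.** For every $p\ge3$ our exponent exceeds $1+\frac1{2(p-1)}$, the value that the methods of Bazarkhanov and Temlyakov (2015) give for Lebesgue measure.
- **Asymptotic sharpness.** Our exponent is optimal for $p=2$, and its excess over $1$ is asymptotically optimal as $p\to\infty$. Moreover, every exponent above $1/2$ requires a constant exponential in $p$ (Proposition 6.2).

## 2 Related Work

### 2.1 Greedy Approximation

The rate $r^{-1/2}$ for the OGA is due to DeVore and Temlyakov (1996). Inequality (1) uses its extension by Barron et al. (2008). Siegel and Xu (2022) obtain faster rates when the convex hull of the dictionary has small metric entropy. Their result does not cover the dictionary in (1), which is in general not precompact.

### 2.2 Multilinear Approximation

For Lebesgue measure and a mixed derivative bounded in $L^2$, Temlyakov proved the rate $r^{-p/(p-1)}$, and Malykhin (2022) proved that it is sharp. The $L^1$ class considered here is larger, because the derivative may concentrate on a small set.

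The closest work is that of Bazarkhanov and Temlyakov (2015), who also review Temlyakov's sharp bivariate results. Their theorems concern the $L^2$ class, but their thresholding lemma (Lemma 4.1) also covers $L^1$. Inserted in their argument, it yields the exponent $1+\frac1{2(p-1)}$ for Lebesgue measure, up to logarithms. We regard this as the previous state of the art.

### 2.3 Hashing, Rigidity and Induced Matchings

Our proofs borrow several ideas.

- The reduction to tensors applies CountSketch (Charikar et al., 2002) in each coordinate, as in Pagh (2013), and combines resolutions as in Smolyak (1963).
- Removing heavy slices before hashing follows work on parallel joins (Beame et al., 2014).
- Merging many entries while confining the cross terms to a small set is the principle behind the induced matchings of Alon et al. (2012). Shanmugam et al. (2017) connected those matchings to coded caching.
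- Lemma C.1 uses the interpolation idea of Alman and Williams (2017). The rotations in Lemma D.1 are modeled on the caching scheme of Maddah-Ali and Niesen (2014).

## 3 Limitations of Thresholding

Let $T\ne0$ be a real tensor with sides $N_1\ge\dots\ge N_p$. Its rank $\operatorname{rk}T$ is the least number of outer products that sum to $T$. Write $m$ for its number of nonzero entries, and put

$$W=\prod_jN_j,\qquad \delta=\frac mW,\qquad \kappa=\frac{\operatorname{rk}T}{\sqrt{mW}}.$$

For $D\subseteq[p]$, a *$D$-slice* is a set of positions obtained by fixing all indices outside $D$. A $\{j\}$-slice is a *line in direction $j$*.

A tensor supported on one line has rank at most one. Hence $\operatorname{rk}T\le m$ and $\operatorname{rk}T\le W/N_1\le W^{(p-1)/p}$. The first bound, and the geometric mean of $m$ and $W/N_1$, give

$$\kappa\le\sqrt\delta,\qquad \kappa\le N_1^{-1/2}\le W^{-1/(2p)}.\tag{2}$$

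Thresholding uses these two representations, spending one product per retained entry or one per line. They cost the same when there is about one entry per line. To improve on (2), a single product must account for many entries that share no line.

## 4 Method

### 4.1 Targets and Dictionary

Let $p\ge2$ and let $P$ be any Borel probability measure on $[0,1]^p$. The dictionary $\mathcal D_p^+$ consists of the products of nonnegative univariate step functions with unit $L^2(P)$ norm. We call its elements *atoms*. A *target* is a function

$$f(\mathbf x)=\mu([\mathbf 0,\mathbf x]),\qquad V(f):=|\mu|([0,1]^p),$$

where $\mu$ is a finite signed Borel measure. The functions in (1) are targets, with $d\mu=D_{(1,\dots,1)}f\,d\mathbf t$ and $V(f)=\|D_{(1,\dots,1)}f\|_{L^1}$. General targets need not be anchored or continuous.

### 4.2 From Tensors to Functions

**Proposition 4.1 (Transfer).** *Suppose that $\beta>0$ and that all tensors of order $p$ satisfy*

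$$(\operatorname{rk}T)^\beta\le C_0\sqrt{mW}.\tag{3}$$

*Then for every $P$, every target $f$ and every integer $L\ge1$, there is a nonempty list of at most $CL^{2p+1}2^{L/\beta}$ atoms whose span is within $CL^{2p+1}2^{-L}V(f)$ of $f$ in $L^2(P)$. The constant $C$ depends only on $p$, $\beta$ and $C_0$.*

The proof is in Appendix A. Random hashing supplies the orthogonality that a wavelet expansion would provide under a product measure.

### 4.3 Fitting

Concatenate the lists of Proposition 4.1 for $L=1,2,\dots$ and start from $f_0=0$. At step $r$, add one atom $g_r$ as follows.

- If $r$ is odd, choose $g_r$ with $\langle f-f_{r-1},g_r\rangle^2\ge\frac12\sup_{g\in\mathcal D_p^+}\langle f-f_{r-1},g\rangle^2$.
- If $r$ is even, take the next atom of the concatenated list.

As in the OGA, $f_r$ is the orthogonal projection of $f$ onto the span of $g_1,\dots,g_r$.

## 5 Rank of Sparse Tensors

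We write $A\lesssim B$ for $A\le C(\log_2 2W)^CB$, where $C$ depends only on the order of the tensor and on fixed parameters.

**Proposition 5.1 (Sparse Rank Bound).** *There are numbers $\vartheta_p$ such that every tensor of order $p$ satisfies*

$$\operatorname{rk}T\lesssim\sqrt{mW}\;W^{-\vartheta_p/p}.\tag{4}$$

*One may take $\vartheta_2=1/2$, and:*

1. *$\vartheta_p\ge\frac{1+\gamma}{2+\gamma}=0.5545\ldots$ for all $p\ge3$, where $\gamma=\log_2\frac{32}{27}$;*
2. *$\vartheta_p\ge1-\exp(-c\sqrt{\log\log p})$ for all large $p$, where $c>0$ is absolute.*

The case $p=2$ is (2). Parts 1 and 2 are proved in Appendices B–D. A generic tensor on $[N]^p$ has rank at least $N^{p-1}/p$, so (4) cannot hold with $\vartheta_p>1$.

For part 2, we merge $k$ entries into one product in such a way that the cross terms lie on a set of lines whose density is proportional to $k$. Telescoping over dyadic $k$ gives pieces for which the product of the two costs, merged terms and lines, is uniformly small. This property survives tensor powers. An induction on the order then handles unevenly distributed supports.

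## 6 Theoretical Analysis

**Theorem 6.1.** *Let $p\ge2$ and $0<\alpha<1+\vartheta_p/(p-1)$. There is a constant $C(p,\alpha)$ with the following property. For every probability measure $P$ and every target $f$, the procedure of Section 4.3 gives atoms $g_1,g_2,\ldots\in\mathcal D_p^+$ such that, for all $r\ge1$,*

$$\boxed{\;\|f-f_r\|_{L^2(P)}\le V(f)\,\min\Big\{\frac2{\sqrt{r+4}},\ \frac{C(p,\alpha)}{r^{\alpha}}\Big\}.\;}$$

The proof is in Appendix E.1. For the converse results, let $e_r(f,P)$ be the $L^2(P)$ distance from $f$ to all sums of $r$ products of bounded measurable univariate functions.

**Proposition 6.2 (Lower Bounds).** *Suppose that $e_r(f,P)\le C\,V(f)r^{-\alpha}$ for all $r\ge1$, all smooth anchored $f$ and all absolutely continuous $P$. Then:*

1. *$\alpha\le1+1/(p-1)$;*
2. *$\alpha\le3/2$ if $p=2$;*
3. *if $\alpha>1/2$, then $C\ge e^{c(\alpha)p}$ for $p\ge p_0(\alpha)$, where $c(\alpha)>0$.*

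Part 1 is an application of Malykhin (2022), and part 2 is a standard singular value computation. Details are in Appendix E.2.

Let $\alpha_p^*$ be the supremum of the exponents for which the hypothesis of Proposition 6.2 holds with some $C$. The two results give $\alpha_2^*=3/2$ and

$$1+\frac{\vartheta_p}{p-1}\le\alpha_p^*\le1+\frac1{p-1},\qquad \lim_{p\to\infty}p\,(\alpha_p^*-1)=1.$$

Thresholding accounts for only half of this limit.

## 7 Discussion

*Limitations.* We do not claim that the unmodified OGA, or the TSL fitting algorithm, attains the new rate. Like (1), our result assumes access to $f$ and $P$ and is not a statistical guarantee. The construction uses cancellation, so its coefficients may be large. Our lower bound on $\vartheta_p$ tends to $1$ slowly.

*Future work.* The exact value of $\alpha_p^*$ remains open for each fixed $p\ge3$. By Proposition 4.1, any improvement of the exponent in (3) improves the rate under every distribution.

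## 8 Conclusion

Sums of nonnegative products approximate functions with integrable mixed derivative faster than $1/r$, whatever the dependence among the features. In high dimensions the optimal exponent is $1+(1+o(1))/p$. To this order, it equals the exponent for square-integrable mixed derivatives under Lebesgue measure.

## Appendix A. Proof of the Transfer Proposition

Throughout the appendices we use that rank is subadditive, is submultiplicative under tensor products, and does not increase when a linear map is applied in each mode.

**Lemma A.1.** *Assume (3). Let $T$ have order $p$ and $m$ nonzero entries, let $\nu$ be a probability measure on its positions, and let $s\ge0$ be an integer. Then some tensor $\widetilde T$ satisfies*

$$\operatorname{rk}\widetilde T\le C(s+1)^p(m2^s)^{1/(2\beta)},\qquad \|T-\widetilde T\|_{L^2(\nu)}\le C(s+1)^p2^{-s/2}\|T\|_F,$$

*where $\|\cdot\|_F$ is the Frobenius norm and $C=C(p,\beta,C_0)$.*

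*Proof.* Give each index $i$ of each mode $j$ a uniform sign $\sigma_j(i)$ and an infinite string of uniform bits, all independent. For $l\ge0$ put

$$H_{j,l}(i,i')=\sigma_j(i)\sigma_j(i')\,\mathbf 1\{\text{the strings of $i$ and $i'$ agree in their first $l$ bits}\}.$$

Let $\Delta_{j,0}=H_{j,0}$ and $\Delta_{j,l}=H_{j,l}-H_{j,l-1}$ for $l\ge1$. For $\mathbf l\in\mathbb N_0^p$ write $\Delta_{\mathbf l}=\bigotimes_j\Delta_{j,l_j}$ and $|\mathbf l|=\sum_jl_j$. Almost surely $H_{j,l}$ is the identity for all large $l$, so $T=\sum_{\mathbf l}\Delta_{\mathbf l}T$. Define $\widetilde T=\sum_{|\mathbf l|\le s}\Delta_{\mathbf l}T$.

*Error.* For $l\ge1$, the entry $\Delta_{j,l}(i,i')$ is nonzero only if the two strings first differ at bit $l$. Hence $\mathbb E\,\Delta_{j,l}(i,i')^2\le2^{-l}$ for all $l\ge0$. The products $\prod_j\sigma_j(i'_j)$ are orthonormal as $\mathbf i'$ varies. So at every position $\mathbf i$,

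$$\mathbb E\,(\Delta_{\mathbf l}T)(\mathbf i)^2=\sum_{\mathbf i'}T(\mathbf i')^2\prod_j\mathbb E\,\Delta_{j,l_j}(i_j,i_j')^2\le2^{-|\mathbf l|}\|T\|_F^2 .$$

Integrating over $\nu$ and applying Minkowski's inequality gives

$$\big(\mathbb E\|T-\widetilde T\|_{L^2(\nu)}^2\big)^{1/2}\le\sum_{u>s}(u+1)^{p-1}2^{-u/2}\|T\|_F.$$

Some realization therefore satisfies the error bound.

*Rank.* We have $H_{j,l}=S_{j,l}^\top S_{j,l}$, where $S_{j,l}$ has $2^l$ rows and one nonzero entry per column. If $|\mathbf l|\le s$, the tensor $(\bigotimes_jS_{j,l_j})T$ has at most $2^s$ positions and at most $m$ nonzero entries. By (3), $(\bigotimes_jH_{j,l_j})T$ has rank at most $C(m2^s)^{1/(2\beta)}$. Finally, $\widetilde T$ is a signed sum of at most $2^p(s+1)^p$ such tensors. ∎

*Proof of Proposition 4.1.* By scaling, assume $V(f)=1$.

*Discretization.* Put $\Phi_j(t)=|\mu|\{\mathbf u:u_j\le t\}$ and $a_j(t)=\lfloor2^L\Phi_j(t)\rfloor$. Each $a_j$ is a nondecreasing step function with values in $\{0,\dots,2^L\}$. Define

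$$\tilde f(\mathbf x)=\mu\{\mathbf u:a_j(u_j)\le a_j(x_j)\text{ for all }j\}.$$

The set in braces contains $[\mathbf0,\mathbf x]$. Each of its other points has, for some $j$, its coordinate $u_j$ in the interval $J_j=\{t>x_j:a_j(t)=a_j(x_j)\}$. If $J_j$ is nonempty, its marginal $|\mu|$-mass is $\sup_{t\in J_j}(\Phi_j(t)-\Phi_j(x_j))\le2^{-L}$. Thus $|f-\tilde f|\le p2^{-L}$ everywhere.

*Dyadic decomposition.* For $0\le a\le 2^L$, the binary expansion of $a+1$ partitions $\{0,\dots,a\}$ into sets $I_0(a),\dots,I_L(a)$. Each $I_l(a)$ is empty or a dyadic block of length $2^l$. For fixed $l$, distinct sets of this form are disjoint. Hence $\tilde f$ is the sum, over $\mathbf l\in\{0,\dots,L\}^p$, of the functions

$$\mathbf x\mapsto T_{\mathbf l}\big(I_{l_1}(a_1(x_1)),\dots,I_{l_p}(a_p(x_p))\big),$$

where

$$T_{\mathbf l}(I_1,\dots,I_p)=\mu\{\mathbf u:a_j(u_j)\in I_j\text{ for all }j\}.$$

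The absolute values of the entries of each $T_{\mathbf l}$ sum to at most $1$.

*Compression.* Fix $\mathbf l$ and let $\nu$ be the distribution induced by $P$ on the positions of $T_{\mathbf l}$. Discard the entries of modulus at most $2^{-L}$, at a uniform cost of $2^{-L}$. For $0\le k<L$, the entries with modulus in $(2^{-k-1},2^{-k}]$ form a tensor with $m\le2^{k+1}$ and Frobenius norm at most $2^{-k/2}$. Lemma A.1 with $s=2L-k$ approximates this tensor with rank at most $CL^p2^{L/\beta}$ and error at most $CL^p2^{-L}$.

Now sum over $k$ and $\mathbf l$. Every rank-one term is a product of step functions of $\mathbf x$. Splitting the factors into positive and negative parts writes it, $P$-almost everywhere, as a combination of at most $2^p$ atoms. Adding the constant atom ensures that the list is nonempty. ∎

## Appendix B. Spreading the Entries

Fix a set $G$ of $d$ modes. Let $h=(h_j)_{j\in G}$ assign independent uniform values in a $K$-element set to all indices of these modes. A *cell* is a set of positions with prescribed values of $h_j(i_j)$ for $j\in G$ and of $i_j$ for $j\notin G$.

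For $\Lambda\ge1$, call $T$ *$(K,\Lambda)$-spread* if every $D$-slice with $D\subseteq G$ contains at most $\Lambda K^{|D|}$ nonzero entries.

**Lemma B.1.** *Let $T$ be $(K,\Lambda)$-spread and put $\lambda=\lceil2^{d+3}\Lambda\rceil$. Let $R(h)$ be the largest rank of a tensor obtained from $T$ by setting entries to zero so that at most $\lambda$ nonzero entries remain in each cell. Then*

$$\operatorname{rk}T\le2(1+\log_2m)\,\mathbb ER(h).$$

*Proof.* Two positions that differ exactly in the modes $D\subseteq G$ share a cell with probability $K^{-|D|}$. So the cell of a given nonzero entry contains at most $2^d\Lambda$ nonzero entries in expectation. It contains more than $\lambda$ with probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$, at least half of the nonzero entries lie in cells containing at most $\lambda$ of them. Also $R(h)\le2\mathbb ER$ with probability at least $1/2$. Choose $h$ with both properties and remove those entries, at a cost in rank of at most $2\mathbb ER$.

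The remainder is still spread, and the same function $R$ applies to it. After at most $1+\log_2m$ repetitions nothing remains. ∎

A tensor with at most $\lambda$ nonzero entries per cell is a sum of $\lambda$ *layers*, each with at most one nonzero entry per cell.

## Appendix C. The Bound for Every Order $p\ge3$

Let $K=2^n$. For $w\in\mathbb F_2^n$ define the $K\times K$ matrix $\Pi_w(a,b)=\mathbf1\{a+b=w\}$, and let $|w|$ be the Hamming weight.

**Lemma C.1.** *For $t\in\{-1,\dots,n\}$ let $\zeta_t=K^{-1}\#\{v:|v|\le t\}$. For each $t$ there are a number $\rho_t$ and decompositions $\Pi_w=M_w+J_w$ such that*

$$\sum_w\operatorname{rk}M_w\le\rho_tK^2,\qquad J_w(a,b)=0\ \text{ if }|a+b|>t.$$

*Moreover, for all $A,B>0$, some $t$ satisfies $A\rho_t+B\zeta_t\le3\sqrt{AB}\,K^{-\gamma/2}$.*

*Proof.* The matrices $\Pi_w$ have a common eigenbasis indexed by $\xi\in\{\pm1\}^n$, with eigenvalues $\prod_{i:w_i=1}\xi_i$. For fixed $w$, this product is a function of $X=\sum_{i:w_i=1}\xi_i$. Since $X$ has fixed parity, it takes at most $t+1$ values with $|X|\le t$. Let $\pi_w$ be a polynomial of degree at most $t$ that interpolates the product at these values, with $\pi_w=0$ if $t=-1$.

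Put $J_w=\pi_w(\sum_{i:w_i=1}\Pi_{e_i})$. It is a combination of matrices $\Pi_v$ with $|v|\le t$, so it has the required support. The rank of $M_w=\Pi_w-J_w$ is at most $\#\{\xi:|X|>t\}$. We may therefore take $\rho_t=\Pr(|X|>t)$, with $w$ and $\xi$ independent and uniform.

Let $Y\sim\mathrm{Bin}(n,\frac12)$ be independent of $X$. For $t<n$, the symmetry of $X$ gives

$$\rho_t\zeta_{t+1}\le\Pr(|X|\ge Y)\le2\,\mathbb E\,2^{X-Y}=2\left(\tfrac98\right)^n\left(\tfrac34\right)^n=2K^{-\gamma}.$$

Set $U=\sqrt{AB}K^{-\gamma/2}$ and take the largest $t$ with $B\zeta_t\le U$. It exists because $\zeta_{-1}=0$. If $t=n$, then $\rho_t=0$. Otherwise $\zeta_{t+1}>U/B$, and so $A\rho_t\le2U$. ∎

*Proof of Proposition 5.1, part 1.* Take $G=\{2,3\}$ and $K_*=\sqrt{\delta N_2N_3}$.

*Preparation.* To each $G$-slice with $m'\ge1$ nonzero entries, assign the least power of two $K$ with $K^2\ge\max(m',K_*^2)$. Only $O(\log 2W)$ values of $K$ occur. If $n_K$ slices receive the value $K$, then

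$$\sum_Kn_KK^2\le4\Big(m+K_*^2\frac W{N_2N_3}\Big)=8m.$$

In each slice, repeatedly remove the contents of any line with more than $K$ nonzero entries. The total cost in rank is at most $m/K_*$. For each $K$, what remains in the slices assigned to $K$ is $(K,1)$-spread. We apply Lemma B.1 to it, with hash values in $\mathbb F_2^n$ and $\lambda=32$.

*One layer.* Within one slice, a layer is a matrix $\sum_{a,b}u_{a,b}v_{a,b}^\top$, where $u_{a,b}$ is supported on $h_2^{-1}(a)$ and $v_{a,b}$ on $h_3^{-1}(b)$. Let $U_w$ have $a$-th column $u_{a,a+w}$, and let $V_w$ have $b$-th column $v_{b+w,b}$. The layer equals

$$\sum_wU_w\Pi_wV_w^\top=\sum_wU_wM_wV_w^\top+\sum_wU_wJ_wV_w^\top .$$

The first sum on the right has rank at most $\rho_tK^2$. The second vanishes unless $|h_2(i_2)+h_3(i_3)|\le t$. This condition is the same for all slices and layers, and it does not involve $i_1$. The second sums are therefore all supported on one set of lines in direction $1$, whose expected size is $\zeta_tW/N_1$. For a suitable $t$,

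$$\mathbb ER\le256\,m\,\rho_t+\zeta_tW/N_1\le48\sqrt{mW/N_1}\;K_*^{-\gamma/2}.$$

*Conclusion.* Summing over $K$ and adding the removed lines gives

$$\kappa\lesssim(N_2N_3)^{-1/2}+N_1^{-1/2}(\delta N_2N_3)^{-\gamma/4}.$$

Put $N=W^{1/p}$, so that $N_1\ge N$ and $N_1N_2N_3\ge N^3$. If the first term is the larger, multiply by $\kappa\le N_1^{-1/2}$ from (2) to obtain $\kappa\lesssim N^{-3/4}$. Otherwise multiply by $\kappa^{\gamma/2}\le\delta^{\gamma/4}$ to obtain

$$\kappa^{1+\gamma/2}\lesssim N_1^{-1/2+\gamma/4}(N_1N_2N_3)^{-\gamma/4}\le N^{-(1+\gamma)/2}.$$

In both cases $\kappa\lesssim N^{-(1+\gamma)/(2+\gamma)}$. ∎

## Appendix D. The Bound for Large Order

### D.1 A Multiscale Identity

Fix positive integers $d$ and $s$. Put $Q=2^s$, $\mathcal A=[Q]^d$, $\mathcal C=\mathcal A^{Q-1}$ and $\mathcal Z=\mathcal A\times\mathcal C$. For $z=(z^1,\dots,z^Q)\in\mathcal Z$, let $a_j(z)$ be the $j$-th coordinate of $z^1$ and let $c(z)=(z^2,\dots,z^Q)$. Define

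$$E=\sum_{z\in\mathcal Z}e_z^{\otimes d}\otimes e_{c(z)}\in(\mathbb R^{\mathcal Z})^{\otimes d}\otimes\mathbb R^{\mathcal C}.$$

The *label* of a position $(z_1,\dots,z_d,c)$ is $\big((a_1(z_1),\dots,a_d(z_d)),c\big)\in\mathcal Z$.

**Lemma D.1.** *Put $\rho_l=2^{1-l}$ and $\zeta_l=d2^{l+1}/Q$. There is a decomposition $E=\sum_{l=0}^sE_l$ such that $\operatorname{rk}E_l\le\rho_l|\mathcal Z|$ and the labels of the nonzero entries of $E_l$ form a set of size at most $\zeta_l|\mathcal Z|$.*

*Proof.* For $1\le k\le Q$, let the cyclic group of order $k$ act on $\mathcal Z$ by rotating $(z^1,\dots,z^k)$. Summing over the orbits $O$ of size exactly $k$, set

$$F_k=\sum_O\Big(\sum_{z\in O}e_z\Big)^{\otimes d}\otimes\sum_{z\in O}e_{c(z)}.$$

Then $F_1=E$ and $\operatorname{rk}F_k\le|\mathcal Z|/k$.

Let $B_k$ be the set of $z$ such that $z^1$ agrees with one of $z^2,\dots,z^k$ in at least one coordinate. These sets increase with $k$, and $|B_k|\le(dk/Q)|\mathcal Z|$. We claim that all nonzero entries of $E-F_k$ have labels in $B_k$. After expanding $F_k$, two kinds of term remain.

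- The term of $E$ indexed by a point $z$ with a shorter orbit. Its label is $z$, and $z^1=z^i$ for some $2\le i\le k$.
- A cross term at $(z_1,\dots,z_d,c(z_0))$, where $z_0,\dots,z_d$ lie in one orbit and $z_j\ne z_0$ for some $j$. Then $z_j^1=z_0^i$ for some $2\le i\le k$. So the first and $i$-th components of the label agree in coordinate $j$.

This proves the claim. Now take $E_l=F_{2^l}-F_{2^{l+1}}$ for $l<s$, and $E_s=F_Q$. The rank bounds follow. For $l<s$ the labels lie in $B_{2^{l+1}}$, and for $l=s$ we have $\zeta_s\ge1$. ∎

**Lemma D.2.** *Suppose that $4d(s+1)^2\le Q^\eta$. Put $b=dQ$ and $q'=d+b+1$. Let $K=Q^n\le N$, where $n\ge0$ is a multiple of $b$. Hash the first $d$ modes of $[N]^{q'}$ into $[Q]^n$ as in Appendix B. Then the largest rank $R(h)$ of a tensor with at most $\lambda$ nonzero entries per cell satisfies*

$$\mathbb ER(h)\le2^b\big(\lambda K^dN^{q'-d}\cdot N^{q'-1}\big)^{1/2}K^{-(1-\eta)/2}.$$

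*Proof.* We have $|\mathcal C|^{n/b}\le K\le N$. Pad each of the modes $d+1,\dots,d+b$ with zeros to a size at most $2N$ that is divisible by $|\mathcal C|^{n/b}$. Identify its index set with $\mathcal C^{n/b}\times[N']$.

The $d$ hash values of a position and its $n$ symbols from $\mathcal C$ together form an element $\mathbf z\in\mathcal Z^n$. A cell is thus a pair $(\mathbf z,y)$ with $y\in[N']^b\times[N]$. There are at most $2^bK^dN^{q'-d}$ cells.

Regard $E^{\otimes n}$ as a tensor of order $d+b$: merge the $n$ copies of each of its first $d$ modes, and split the $n$ copies of its last mode into $b$ equal groups. For fixed $y$, a layer has the form

$$\sum_{\mathbf z\in\mathcal Z^n}u_{1,\mathbf z}\otimes\dots\otimes u_{d,\mathbf z}\otimes e_{c(\mathbf z)},\qquad \operatorname{supp}u_{j,\mathbf z}\subseteq h_j^{-1}(a_j(\mathbf z)),$$

where $a_j$ and $c$ act componentwise. This is the image of $E^{\otimes n}$ under the maps $e_{\mathbf z}\mapsto u_{j,\mathbf z}$ in the modes $j\le d$.

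For $\mathbf l\in\{0,\dots,s\}^n$, apply the same maps to $E_{l_1}\otimes\dots\otimes E_{l_n}$, and sum the results over all $y$ and all layers. Call the sum $T_{\mathbf l}$. The given tensor is $\sum_{\mathbf l}T_{\mathbf l}$. We bound $\operatorname{rk}T_{\mathbf l}$ in two ways.

First, the rank bounds of Lemma D.1 give

$$\operatorname{rk}T_{\mathbf l}\le2^b\lambda K^dN^{q'-d}\prod_i\rho_{l_i}.$$

Second, by the support condition on the $u_{j,\mathbf z}$, the tensor $T_{\mathbf l}$ vanishes on a cell $(\mathbf z,y)$ unless, for every $i$, the $i$-th component of $\mathbf z$ is the label of a nonzero entry of $E_{l_i}$. This condition involves neither the last index nor the given tensor. For a uniform position and a random $h$, the element $\mathbf z$ is uniform on $\mathcal Z^n$. Hence $T_{\mathbf l}$ is supported on a set of lines in direction $q'$ that depends only on $h$ and $\mathbf l$, and whose expected size is at most $2^bN^{q'-1}\prod_i\zeta_{l_i}$.

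For a constant $A\ge0$ and a random variable $Y\ge0$, we have $\mathbb E\min(A,Y)\le\sqrt{A\,\mathbb EY}$. Apply this to the two bounds and sum over $\mathbf l$, using

$$\sum_{\mathbf l}\prod_i\sqrt{\rho_{l_i}\zeta_{l_i}}=\big((s+1)\sqrt{4d/Q}\big)^n\le K^{-(1-\eta)/2}.\qquad∎$$

### D.2 Induction on the Order

Let $\mathsf C(q,\theta)$ be the statement that, for all $N$, every tensor on $[N]^q$ satisfies $\kappa\lesssim N^{-\theta}$. By (2), $\mathsf C(q,1/2)$ always holds.

The statement $\mathsf C(q,\theta)$ implies

$$\kappa\lesssim N^{-\theta}\quad\text{for every tensor with at least $q$ sides of length at least $N$.}\tag{5}$$

To see this, pad those $q$ sides to multiples of $N$, cut them into blocks of length $N$, and fix all other indices. The resulting cubes have $m_i$ nonzero entries and $W_i$ positions, with $\sum m_i=m$ and $\sum W_i\le2^qW$. By Cauchy–Schwarz, $\sum\sqrt{m_iW_i}\le2^{q/2}\sqrt{mW}$.

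**Lemma D.3.** *Let $0<\eta\le1/10$, $q\ge1/\eta$ and $1/2\le\theta<1$. If $\mathsf C(q,\theta)$ holds, then $\mathsf C\big(q',\frac{1+\theta}2-\eta\big)$ holds for some $q'\ge q$ with $\log q'\le C_1\eta^{-1}\log q$. The constant $C_1$ is absolute.*

*Proof.* Take $d=2q$ and $s=\lceil10\eta^{-1}\log_2q\rceil$. Since $q\ge1/\eta\ge10$,

$$4d(s+1)^2\le8q(10q^2+2)^2\le q^{10}\le Q^\eta.$$

Take $b$ and $q'$ from Lemma D.2. They satisfy the stated bound on $\log q'$.

Let $T$ be a tensor on $[N]^{q'}$. If $\delta<N^{-2}$, then $\kappa\le1/N$ by (2) and we are done. Otherwise $N\delta^{1/d}\ge N^{1-\eta}\ge1$. Let $K$ be the largest power of $Q^b$ not exceeding $N\delta^{1/d}$, and put $\Lambda=N^{1-\theta}$. Then

$$K\gtrsim N\delta^{1/d}\ge N^{1-\eta},\qquad K^dN^{q'-d}\le m.$$

*Heavy slices.* While some $D$-slice with $\emptyset\ne D\subseteq[d]$ contains $m'>\Lambda K^{|D|}$ nonzero entries, remove them. Their density within the slice is $\delta'=m'/N^{|D|}\gtrsim\Lambda\delta^{|D|/d}$.

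- If $|D|<q$, then $\delta'\gtrsim\delta^{1/2}$. The removed piece has rank at most $N^{|D|-1}=m'/(\delta'N)\lesssim m'\delta^{-1/2}N^{-1}$.
- If $|D|\ge q$, then $\delta'\gtrsim\Lambda\delta$. By (5), the piece has rank $\lesssim m'(\delta')^{-1/2}N^{-\theta}\lesssim m'\delta^{-1/2}N^{-(1+\theta)/2}$.

Since $\sum m'\le m$ and $m\delta^{-1/2}=\sqrt{mW}$, the removed pieces have total rank $\lesssim\sqrt{mW}N^{-(1+\theta)/2}$.

*Remainder.* What is left is $(K,\Lambda)$-spread. By Lemmas B.1 and D.2, its rank is

$$\lesssim\sqrt{\Lambda mW/N}\;K^{-(1-\eta)/2}\lesssim\sqrt{mW}\,N^{-\theta/2-(1-\eta)^2/2}\le\sqrt{mW}\,N^{-(1+\theta)/2+\eta}.\qquad∎$$

*Proof of Proposition 5.1, part 2.* Fix $0<\eta\le1/10$. Starting from $\mathsf C(\lceil1/\eta\rceil,1/2)$, apply Lemma D.3 a total of $\lceil\log_2(1/\eta)\rceil$ times. Each application replaces $1-\theta$ by $(1-\theta)/2+\eta$. We obtain $\mathsf C(q,\theta)$ with

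$$1-3\eta\le\theta<1,\qquad\log\log q=O(\log^2(1/\eta)).$$

Now let $T$ have order $p\ge q/\eta$. By (2) and (5), $N_1\le\kappa^{-2}$ and $N_q\lesssim\kappa^{-1/\theta}$. Therefore

$$W\le N_1^qN_q^p\lesssim\kappa^{-(2q+p/\theta)}.$$

This is (4) with

$$\vartheta_p=\frac1{2q/p+1/\theta}\ge\frac\theta{1+2\eta}\ge1-5\eta.$$

For a sufficiently small absolute $c>0$ and all large $p$, the choice $5\eta=\exp(-c\sqrt{\log\log p})$ satisfies both $\eta\le1/10$ and $p\ge q/\eta$. ∎

## Appendix E. Proofs of Theoretical Results

### E.1 Approximation Rate

*Proof of Theorem 6.1.* Assume $V(f)=1$ and put $\beta_p=1+\vartheta_p/(p-1)$.

*The fast bound.* Since $\operatorname{rk}T\le W^{(p-1)/p}$, we have $(\operatorname{rk}T)^{\vartheta_p/(p-1)}\le W^{\vartheta_p/p}$. Multiplying by (4) gives $(\operatorname{rk}T)^{\beta_p}\lesssim\sqrt{mW}$. Powers of $\log 2W$ are dominated by any positive power of $mW$, so (3) holds for every $0<\beta<\beta_p$.

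Fix $\beta\in(\alpha,\beta_p)$ and use the corresponding lists in Section 4.3. The first $L$ lists are exhausted after at most $C'L^{2p+1}2^{L/\beta}$ steps. From then on the error is at most $CL^{2p+1}2^{-L}$. Thus the error after $r$ steps is $O(r^{-\beta})$ up to a power of $\log 2r$, and hence is $O(r^{-\alpha})$. All constants are independent of $f$ and $P$.

*The dimension-free bound.* This is the standard greedy argument. Let $\varrho_r=f-f_r$ and $a_r=\|\varrho_r\|_{L^2(P)}^2$. The sequence $a_r$ is nonincreasing, and $a_0\le1$. Every orthant indicator $\mathbf 1_{[\mathbf t,\mathbf 1]}$ is either null or an atom multiplied by a number in $(0,1]$. By orthogonality and Fubini's theorem,

$$a_r=\langle\varrho_r,f\rangle=\int\langle\varrho_r,\mathbf 1_{[\mathbf t,\mathbf 1]}\rangle\,d\mu(\mathbf t)\le\sup_{g\in\mathcal D_p^+}|\langle\varrho_r,g\rangle|.$$

When step $r+1$ is odd, it follows that $a_{r+1}\le a_r-a_r^2/2$. Unless the error is zero, this implies $1/a_{r+1}\ge1/a_r+1/2$. At least half of the first $r$ steps are odd, so $a_r\le4/(r+4)$. ∎

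### E.2 Lower Bounds

*Proof of Proposition 6.2.* Let $\psi\ge0$ be smooth and supported in $(0,1)$, with $\|\psi'\|_{L^1}=1$. For $i\in[N]$ put $\psi_i(t)=\psi(Nt-i+1)$.

*Part 1.* We use the following case of Statement 4.1 of Malykhin (2022). Divide $[0,1]^p$ into $N^p$ equal cubes. Suppose that for every choice of signs $\sigma$ on the cubes, a class contains a function $f$ with $\sigma(A)\int_Af\ge\tau$ on each cube $A$. Then for $r\le c(p)N^{p-1}$, the worst-case $L^1$ error of approximating the class by sums of $r$ products is at least $c(p)\tau N^p$.

The functions $f_\sigma=N^{-p}\sum_{\mathbf i}\sigma_{\mathbf i}\prod_j\psi_{i_j}(x_j)$ are smooth and anchored, and $V(f_\sigma)=1$. They satisfy the hypothesis with $\tau=N^{-2p}(\int\psi)^p$. Taking $N$ of order $r^{1/(p-1)}$ gives an error of order at least $r^{-p/(p-1)}$ in $L^1$, and hence in $L^2$.

*Part 2.* The function $N^{-1}\sum_i\psi_i(x_1)\psi_i(x_2)$ has $V=1$. Under Lebesgue measure it has $N$ singular values equal to $N^{-2}\|\psi\|_{L^2}^2$. With $N=2r$, the Eckart–Young theorem gives an error of order $r^{-3/2}$.

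*Part 3.* Let $P$ be uniform on $([\frac14,\frac12]\cup[\frac34,1])^p$. Let $\phi_0$ and $\phi_1$ be smooth nondecreasing functions with values in $[0,1]$ that rise from $0$ to $1$ on $[0,\frac14]$ and on $[\frac12,\frac34]$, respectively. Under $P$, we have $\phi_0(x_j)=1$, and the variables $\xi_j=2\phi_1(x_j)-1$ are independent uniform signs.

Put $d=\lfloor p/2\rfloor$, $A=8^{1/(\alpha-1/2)}$, $k=\lfloor d/A\rfloor$ and $M=\binom dk$. For large $p$ we have $1\le k<d$, so $M\ge2$ and $M\ge A^k$. Define

$$f=\frac1M\sum_{S\subseteq[d],\,|S|=k}\ \prod_{j\in S\cup(d+S)}\phi_1(x_j)\prod_{j\notin S\cup(d+S)}\phi_0(x_j).$$

This function is smooth and anchored, and $V(f)\le1$.

Consider coefficients against the orthonormal functions $\prod_{j\in S}\xi_j\prod_{j\in S'}\xi_{d+j}$, indexed by pairs of $k$-subsets of $[d]$. The coefficients of $f$ form the matrix $4^{-k}M^{-1}I_M$. Since $P$ is a product measure, those of a sum of $r$ products form a matrix of rank at most $r$. With $r=\lfloor M/2\rfloor\ge M/3$, Bessel's inequality and the Eckart–Young theorem give $e_r(f,P)\ge4^{-k}(2M)^{-1/2}$. Consequently

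$$C\ge3^{-\alpha}2^{-1/2}\,4^{-k}M^{\alpha-1/2}\ge3^{-\alpha}2^{k-1/2},$$

which is exponential in $p$. ∎
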